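# A SHORT PROOF THAT LEVIN LOSS SUBSET SELECTION IS NP-HARD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Methods that extract options from trained policies must decide which of many candidates to keep, and one criterion for this choice is the Levin loss. Minimizing this loss is known to be NP-hard. The existing proof reduces from set cover and uses an asymptotic comparison of polynomials to show that covers are optimal once the agent has enough primitive actions. In this paper, we give a simpler proof that uses two actions and lets the length of the trajectories enforce coverage. After the length $\ell$ is chosen, the only estimate needed is $2^\ell > \ell$. The proof gives the full theorem and shows that hardness does not depend on a large action space.

## 1 INTRODUCTION

Temporally extended actions, or options (Sutton et al., 1999), let an agent produce a long behavior with few decisions. However, each added option makes every other choice less likely under random exploration. Dec-Options (Alikhasi & Lelis, 2024) and its differentiable successor DIDEC (Anonymous, n.d.) weigh these effects with the Levin loss (Orseau et al., 2018), and both search heuristically for a subset of options with small loss.

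Anonymous (n.d., Theorem 1) supported the use of heuristics by proving that finding the best subset is NP-hard. Their reduction encodes the elements of a set cover instance as trajectories and its sets as options. Most of the proof goes into showing that an optimal subset leaves no trajectory uncovered. This takes work because the trajectories have two steps, so an uncovered trajectory costs only one extra decision.

We avoid this work by using the fact that the Levin loss is exponential in the number of decisions. With trajectories of a suitable length $\ell$, a small cover has loss at most $\ell^2$, while a single uncovered trajectory costs at least $\ell\,2^\ell$. The complete proof is in Section 4.1, and the only result it cites is the NP-hardness of Vertex Cover. The appendices give further consequences of the construction, which the proof does not use.

## 2 PROBLEM FORMULATION

Let $A$ be a finite set of primitive actions. A trajectory $\mathcal{T}$ is a nonempty, explicitly listed sequence of observation-action pairs $(o,a)$ with $a \in A$, and $|\mathcal{T}|$ is its length. The option $\texttt{repeat}(b){:}\,\pi$ can be called at any observation and follows the deterministic policy $\pi$ for exactly $b$ steps. Dec-Options and DIDEC use options of this form, and hardness for them implies hardness for any larger class of options.

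An agent generates a trajectory through a sequence of *decisions*. A primitive action generates one pair. A call to $\texttt{repeat}(b){:}\,\pi$ generates $b$ consecutive pairs, provided that $\pi(o)=a$ for each pair $(o,a)$ among them. Let $M(\mathcal{T},\Omega')$ be the fewest decisions that generate $\mathcal{T}$ with the actions $A$ and a set of options $\Omega'$. The uniform policy $\pi_u^{\Omega'}$ has $|A|+|\Omega'|$ choices at each decision, and its Levin loss is

$$\mathcal{L}(\mathcal{T},\pi_u^{\Omega'}) = |\mathcal{T}|\,\big(|A|+|\Omega'|\big)^{M(\mathcal{T},\Omega')}. \tag{1}$$

This is the loss used by Alikhasi & Lelis (2024, Algorithm 1) and Anonymous (n.d., Algorithm 2).

**Definition 1** (Levin Loss Subset Selection; Anonymous, n.d.)**.** *An instance of LLSS consists of an action set $A$, trajectories $\mathcal{T}_1,\ldots,\mathcal{T}_m$, and a finite set $\Omega$ of candidate options. A solution is a subset $\Omega'\subseteq\Omega$ with the smallest total loss $\mathcal{L}(\Omega')=\sum_{i=1}^m \mathcal{L}(\mathcal{T}_i,\pi_u^{\Omega'})$.*

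A *vertex cover* of a graph $G=(V,E)$ is a set of vertices that contains an endpoint of every edge. Given a graph with at least one edge and an integer $1\le k\le |V|$, deciding whether it has a vertex cover of size at most $k$ is NP-hard (Karp, 1972).

## 3 ENFORCING COVERAGE WITH MANY ACTIONS

We first review the proof of Anonymous (n.d., Appendix D) for comparison. In their instance, each of $m$ elements becomes a two-step trajectory, and each set becomes an option that generates the trajectories of its elements. The analysis has three steps.

1. It counts the trajectories $u$ that a subset $\Omega'$ leaves uncovered and expands the total loss as $2[mq+u(q^2-q)]$, where $q=|A|+|\Omega'|$.
2. It compares an arbitrary non-cover with an arbitrary cover, treating their losses as a quadratic and a linear polynomial in $|A|$.
3. It argues from the sizes of the coefficients that some polynomially bounded $|A|$ decides all of these comparisons in favor of the cover.

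The exponent in Equation 1 is at most two in this instance, so the penalty for missing a trajectory has to come from the base. No fixed number of actions can make these instances hard unless P = NP (Appendix A).

## 4 ENFORCING COVERAGE WITH LONG TRAJECTORIES

We keep the idea of options covering trajectories, but move the penalty to the exponent. With two actions, a cover of $m$ trajectories by $k$ options has loss $m(2+k)$ times the trajectory length. We take this same number as the length.

### 4.1 THE REDUCTION

**Theorem 1.** *LLSS is NP-hard, even with two primitive actions.*

*Proof.* Given a graph $G=(V,E)$ with $m\ge 1$ edges and an integer $1\le k\le|V|$, let

$$A=\{0,1\}, \qquad \ell=m(2+k).$$

The observations are the edges. For each edge $e$, the trajectory $\mathcal{T}_e$ consists of $\ell$ copies of the pair $(e,1)$. For each vertex $v$, there is an option $\texttt{repeat}(\ell){:}\,\pi_v$, where $\pi_v(e)=1$ if $v\in e$ and $\pi_v(e)=0$ otherwise. This instance can be written in polynomial time. We identify each subset of options with its set of vertices $C\subseteq V$.

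If $C$ is a vertex cover, then every trajectory is generated by one option call. Hence $\mathcal{L}(C)=\ell\, m(2+|C|)$, which is at most $\ell^2$ exactly when $|C|\le k$.

If $C$ misses an edge $e$, then all of its options play $0$ at $e$, so $\mathcal{T}_e$ takes $\ell$ primitive actions. Hence $\mathcal{L}(C)\ge \ell\,2^\ell>\ell^2$.

Therefore, the minimum loss is at most $\ell^2$ if and only if $G$ has a vertex cover of size at most $k$. □

The proof needs none of the three steps of Section 3. One term of the sum rules out a non-cover, so there is nothing to count or expand. Each subset is compared with the single number $\ell^2$, and all parameters are explicit.

Two is also the smallest number of actions for which the problem is nontrivial. If $|A|=1$, the empty subset makes the base in Equation 1 equal to one and is therefore optimal.

### 4.2 EXAMPLE

Consider the path with edges $xy$ and $yz$, and let $k=1$. Then $\ell=6$ and $\ell^2=36$. Table 1 shows the loss of four subsets. Only the cover of size one meets the threshold.

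| $C$ | Vertex cover? | $\mathcal{L}(C)$ |
|---|---|---|
| $\{y\}$ | yes | $6\cdot 3+6\cdot 3=36$ |
| $\{x,z\}$ | yes | $6\cdot 4+6\cdot 4=48$ |
| $\emptyset$ | no | $6\cdot 2^6+6\cdot 2^6=768$ |
| $\{x\}$ | no | $6\cdot 3+6\cdot 3^6=4392$ |

Table 1: Losses in the instance built from a path with two edges.

### 4.3 THE INSTANCES AS MASKED POLICIES

Although Definition 1 does not require it, our trajectories are optimal rollouts in a simple environment. Let the states be the edges, let both actions leave the state unchanged, and let action $a$ give reward $a$. Then $\mathcal{T}_e$ is the unique optimal episode of $\ell$ steps that starts at $e$.

Our options also have the form of DIDEC's input-masked policies. Encode an edge by its incidence vector $x\in\{0,1\}^V$, and consider the sigmoid neuron $\sigma(2\sum_{w}x_w-1)$, which plays $1$ when its output exceeds $1/2$. The mask that reads $x_v$ and fixes all other inputs to $0$ turns this neuron into $\pi_v$.

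## 5 RELATED WORK

**Levin Loss** Orseau et al. (2018) bounded the cost of policy-guided search by the ratio of a solution's length to its probability. Alikhasi & Lelis (2024) used this quantity to select options and stated that the selection problem is NP-hard, with a pointer to Garey & Johnson (1979). The closest work to ours is Anonymous (n.d.), which contains the only earlier proof we know. The NP-hardness theorem and the encoding of a covering problem by options that generate whole trajectories are theirs. Our contribution is the simpler way of enforcing coverage and the stronger statements it gives.

**Hardness of Option Discovery** Jinnai et al. (2019) used set cover to prove that finding options that minimize planning time is NP-hard, and they also proved approximation bounds. Their objective counts passes of value iteration. In contrast, LLSS measures the cost of reproducing given trajectories by uniform sampling.

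**Tokenization** Selecting options that shorten trajectories resembles selecting tokens that shorten text, which is also NP-hard (Whittington et al., 2024; Lim et al., 2025). Lim et al. reduce from Vertex Cover with one word per edge and one token per vertex, the same correspondence we use. Their problem imposes the budget $k$ as a constraint, whereas in LLSS the loss must enforce both the budget and coverage.

## 6 CONCLUSIONS

In this paper we gave a short proof that LLSS is NP-hard. Using trajectories of length $\ell=m(2+k)$ replaces the asymptotic analysis of the earlier proof with the inequality $2^\ell>\ell$. The hard instances have two actions, and their options are input masks of a single neuron. Exact selection is thus hard even when the action space and the individual options are very simple.

## REFERENCES

Mahdi Alikhasi and Levi H. S. Lelis. Unveiling options with neural network decomposition. In *International Conference on Learning Representations*, 2024.

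Anonymous. Option discovery via differentiable neural decomposition. Manuscript under double-blind review, n.d.

Michael R. Garey and David S. Johnson. *Computers and Intractability: A Guide to the Theory of NP-Completeness*. W. H. Freeman, 1979.

Yuu Jinnai, David Abel, D. Ellis Hershkowitz, Michael L. Littman, and George Konidaris. Finding options that minimize planning time. In *International Conference on Machine Learning*, pp. 3120–3129, 2019.

Richard M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pp. 85–103. Plenum Press, 1972.

Jia Peng Lim, Shawn Tan, Davin Choo, and Hady W. Lauw. A partition cover approach to tokenization. *arXiv preprint arXiv:2501.06246*, 2025.

Laurent Orseau, Levi H. S. Lelis, Tor Lattimore, and Théophane Weber. Single-agent policy tree search with guarantees. In *Neural Information Processing Systems*, 2018.

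Richard S. Sutton, Doina Precup, and Satinder Singh. Between MDPs and semi-MDPs: A framework for temporal abstraction in reinforcement learning. *Artificial Intelligence*, 112(1–2):181–211, 1999.

Philip Whittington, Gregor Bachmann, and Tiago Pimentel. Tokenisation is NP-complete. *arXiv preprint arXiv:2412.15210*, 2024.

## A SELECTION WITH SHORT TRAJECTORIES

The earlier proof also shows that LLSS is hard for trajectories of length two. Our threshold argument recovers this case with an explicit number of actions. We also show that, unless P = NP, a hardness proof must let either the number of actions or the trajectory length grow.

**Proposition 1.** *(a) LLSS is NP-hard when every trajectory has length two (Anonymous, n.d.). (b) For fixed $a$ and $b$, LLSS is solvable in polynomial time when $|A|\le a$ and every trajectory has length at most $b$.*

*Proof.* (a) Use the construction of Theorem 1 with $\ell=2$ and $A=\{0,\ldots,m+k-1\}$. A vertex cover $C$ has loss $2m(m+k+|C|)$, which is at most $2m(m+2k)$ exactly when $|C|\le k$. A set that misses an edge has loss at least $2(m+k)^2>2m(m+2k)$.

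(b) Let $N$ be the total length of the trajectories. The empty subset has loss at most $Na^b$. Every trajectory needs at least one decision, so any subset $\Omega'$ has loss greater than $N|\Omega'|$. An optimal subset therefore has fewer than $a^b$ options, and there are polynomially many subsets of that size. Each can be evaluated in polynomial time, since $M(\mathcal{T},\Omega')$ is the distance from $0$ to $|\mathcal{T}|$ in the graph on positions $0,\ldots,|\mathcal{T}|$ whose arcs are the valid decisions. □

## B SELECTION WITH ONE TRAJECTORY IS HARD TO APPROXIMATE

With two actions and one trajectory of length $T$, the empty subset has loss $T2^T$, which is within a factor of $2^T$ of the optimum. Applying the standard technique of gap amplification by repetition to our instance shows that this exponent is nearly the best possible.

**Theorem 2.** *Fix $0<\varepsilon<1$. Unless P = NP, no polynomial-time algorithm approximates LLSS within a factor of $2^{T^{1-\varepsilon}}$ on instances with two actions and one trajectory of length $T$.*

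*Proof.* Keep the actions, the options, and $\ell=m(2+k)$ from Theorem 1, and let $r=\ell^{\lceil 2/\varepsilon\rceil}$. Concatenate $r$ copies of every $\mathcal{T}_e$ into one trajectory. Its length $T=rm\ell$ is polynomial in the size of $G$ and satisfies $T^\varepsilon>\ell^2$.

Call $C\subseteq V$ *good* if it is a vertex cover of size at most $k$. A good set generates the trajectory with $rm$ option calls, so its loss is at most $T(k+2)^{rm}$. Every other set has loss at least $T(k+3)^{rm}$, for one of two reasons.

- If $|C|>k$, the base in Equation 1 is at least $k+3$. The exponent is at least $rm$ because each decision generates at most $\ell$ pairs.
- If $C$ misses an edge $e$, each of the $r\ell$ pairs $(e,1)$ needs its own primitive action, and $2^{r\ell}=(2^{k+2})^{rm}\ge(k+3)^{rm}$.

Since $(1+1/n)^n\ge2$ for all $n\ge1$, and $k+2\le\ell$, the ratio of the two bounds is

$$\Big(1+\frac1{k+2}\Big)^{rm}\ \ge\ 2^{rm/(k+2)}\ \ge\ 2^{T/\ell^2}\ >\ 2^{T^{1-\varepsilon}}.$$

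An algorithm with the stated guarantee must therefore return a good set whenever one exists. Checking whether its output is good would decide Vertex Cover in polynomial time. □
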